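# Sharp Constants for Reznick's Sums of Even Powers on the Sphere, with an Application to the Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract** Let p be a positive form of degree 2d in n ≥ 2 variables, and let ε < 1 be the ratio of its minimum to its maximum on the sphere. We show that ‖x‖^{2l}p is a sum of even powers of linear forms once l + d ≥ (n−1)d²/(2ε), and that the coefficient of 1/ε is optimal for every n and d. We determine the optimal exponent to within 32(n+1)/(1−ε), whatever the degree. For fixed n ≥ 3 and d, the worst forms for the associated relaxation at all sufficiently high levels are exactly the Chebyshev forms. This gives the optimal exponent up to rounding as ε → 0. For Pólya's relaxation on the simplex, the leading error constant is asymptotically half as large when d/n^{3/2} → ∞.

**Keywords:** Polynomial optimization, Sums of even powers, Chebyshev forms, Worst-case error

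## 1 Introduction

Faybusovich [1] bounds the minimum of a form p of degree 2d on the sphere by the largest number ξ_l for which ‖x‖^{2l}(p − ξ_l‖x‖^{2d}) is a sum of squares. With α = 4 ln 2·(l + d + n/2) and β = 2nd(2d−1), he proves that

$$p_{\min}-\xi_l\le\frac{\beta}{\alpha-\beta}\,(p_{\max}-p_{\min})\qquad\text{if }\alpha>\beta. \tag{1}$$

The proof rests on a theorem of Reznick [2], which produces a sum of even powers of *linear* forms. So (1) also holds for the weaker bound η_l defined by such sums. This bound is the best that a linear program built from powers of linear forms can reach at level l.

We determine how far the estimate for η_l, and with it Reznick's theorem, can be improved. One may take α = 2(l+d) and β = (n−1)d², and the resulting coefficient of 1/l is optimal for all n ≥ 2 and d ≥ 1 (Section 2). For fixed n ≥ 3 and d, we find the extremal forms for large l and the coefficient of 1/l², which involves a zero of a Bessel function (Section 3). Section 4 treats the linear relaxation on the simplex studied in [1].

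Our lower bounds on the sphere concern η_l and not ξ_l. For fixed n and d, the error of ξ_l is O(l^{-2}) by Fang and Fawzi [3], and the sharp order l^{-4} was announced in [4].

The closest earlier work is that of Müller-Hermes, Nechita and Reeb [5], who improved Reznick's sufficient exponent. To our knowledge, neither the optimal constant nor the extremal forms were known for general d. The integral operator used below comes from [2]; see also [5], [6], [7]. The new step is to write its inverse as an average of univariate extrapolations, which gives its norm exactly. Chebyshev forms appear in a different extremal problem in [8]. The link between the largest zeros of Gegenbauer polynomials and caps free of cubature nodes is familiar from the theory of designs [9], and these zeros are also used in [3].

## 2 Sums of Even Powers on the Sphere

Throughout, n ≥ 2, d ≥ 1, l ≥ 0, and

$$r=l+d,\qquad a=\frac{n-1}{2}.$$

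We write (a)_k = a(a+1)⋯(a+k−1) and [r]_k = r(r−1)⋯(r−k+1). The Chebyshev polynomial of degree d is T_d. For the inequalities of Chebyshev, Markov and Bernstein, see [10].

Let H_m be the space of forms of degree m on Rⁿ. We identify forms with functions on S^{n−1}, so that H_{2d} ⊂ H_{2r} and both contain the constants. Let ‖·‖_∞ be the maximum norm and σ the uniform probability measure on the sphere. Put e = (1,0,…,0) and s(y) = 1 − y₁².

Denote by Q_{2r} the cone of sums of 2r-th powers of real linear forms. It is closed [11]. Define

$$\eta_l(p)=\max\{\eta:\ \|x\|^{2l}p-\eta\|x\|^{2r}\in Q_{2r}\},\qquad E_r=\sup_p\frac{p_{\min}-\eta_l(p)}{p_{\max}-p_{\min}},$$

where p runs over the elements of H_{2d} that are not constant on the sphere. Clearly η_l ≤ ξ_l ≤ p_min.

Consider the self-adjoint operator on H_{2r}

$$A_rg(x)=c_r\int\langle x,y\rangle^{2r}g(y)\,d\sigma(y),$$

with c_r > 0 chosen so that A_r1 = 1. By the Funk–Hecke formula (see [6]),

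$$A_rh=\frac{[r]_k}{(r+n/2)_k}\,h\qquad\text{for every spherical harmonic } h \text{ of degree } 2k\le 2r. \tag{2}$$

Hence A_r is invertible and preserves H_{2d}. Put

$$U_r=\Big\{u\in H_{2r}:\ u\ge0,\ \int u\,d\sigma=1\Big\},\qquad \zeta_r(p)=\max_{u\in U_r}\int u\,A_r^{-1}p\,d\sigma .$$

**Lemma 1** *We have η_l(p) = −ζ_r(−p), and*

$$1+2E_r=\max\{\zeta_r(p):\ p\in H_{2d},\ \|p\|_\infty\le1\}. \tag{3}$$

**Proof** Every linear functional on H_{2r} has the form f ↦ ∫uA_r^{-1}f dσ with u ∈ H_{2r}. By self-adjointness, its value at ⟨·,y⟩^{2r} is u(y)/c_r. So it is nonnegative on Q_{2r} exactly when u ≥ 0. Since Q_{2r} is closed, the first claim follows by separation.

If ‖p‖_∞ ≤ 1, then ζ_r(p) ≤ p_max + E_r(p_max − p_min) ≤ 1 + 2E_r. Conversely, the ratio defining E_r does not change when p is shifted and scaled to have range [−1,1]. This gives (3). ⋄

For p ∈ H_{2d} and y ∈ S^{n−1}, let p_y(s) be the mean of p(√(1−s) y + √s ω) over the unit vectors ω ⊥ y. Terms that are odd in ω have mean zero. Thus p_y is a polynomial of degree at most d, and |p_y| ≤ ‖p‖_∞ on [0,1].

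Let τ_r be the probability measure on (0,∞) with density proportional to s^{a−1}(1+s)^{−a−r−1}. The beta integral gives

$$\int s^k\,d\tau_r(s)=\frac{(a)_k}{[r]_k},\qquad 0\le k\le r. \tag{4}$$

**Lemma 2** *For p ∈ H_{2d} and y ∈ S^{n−1},*

$$A_r^{-1}p(y)=\int_0^\infty p_y(-s)\,d\tau_r(s). \tag{5}$$

**Proof** It suffices to take a spherical harmonic p of degree 2k ≤ 2d. Its means over parallels are given by the zonal harmonic of the same degree:

$$p_y(s)=p(y)\sum_{i=0}^k\frac{(-k)_i\,(k+n/2-1)_i}{(a)_i\,i!}\,s^i .$$

By (4), the integral of (−s)^i is (a)_i/(−r)_i. By the Chu–Vandermonde identity, the right side of (5) is therefore p(y) times

$$\sum_{i=0}^k\frac{(-k)_i\,(k+n/2-1)_i}{(-r)_i\,i!}=\frac{(1-r-k-n/2)_k}{(-r)_k}=\frac{(r+n/2)_k}{[r]_k}.$$

Now compare with (2). ⋄

The *Chebyshev form* C ∈ H_{2d} is defined on the sphere by

$$C(y)=T_{2d}(y_1)=T_d(1-2s(y)).$$

Its range is [−1,1]. Expanding T_d(1+2s) and using (4), we define

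$$M_r=\int T_d(1+2s)\,d\tau_r(s)=\sum_{k=0}^d\frac{4^k\,d}{d+k}\binom{d+k}{2k}\frac{(a)_k}{[r]_k},\qquad B_r=\frac{M_r-1}{2}. \tag{6}$$

All terms are positive, and the first two terms of B_r are

$$B_r=\frac{(n-1)d^2}{2r}+\frac{(n^2-1)d^2(d^2-1)}{12\,r(r-1)}+\cdots \tag{7}$$

(for d = 1 only the first is present). By (6), rB_r is nonincreasing in r.

**Proposition 1** *For every p ∈ H_{2d} we have ‖A_r^{-1}p‖_∞ ≤ M_r‖p‖_∞. Moreover, A_r^{-1}C(e) = M_r.*

**Proof** By Chebyshev's inequality, a polynomial f of degree at most d with |f| ≤ 1 on [0,1] satisfies |f(−s)| ≤ T_d(1+2s) for s ≥ 0. Apply this in (5), and note that C_e(−s) = T_d(1+2s). ⋄

For the lower bound we need an element of U_r concentrated near ±e. Let Z_N be the orthogonal polynomial of degree N for the weight (1−t²)^{(n−3)/2} on [−1,1], normalized by Z_N(1) = 1. Up to a factor, this weight is the density of y₁ under σ. Let t_N be the largest zero of Z_N, and put s_N = 1 − t_N².

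**Lemma 3** *There is u ∈ U_r with ∫u s dσ = s_{r+2}. Moreover, s_N ≤ (n²−1)/(N(N−1)) for N ≥ 2.*

**Proof** The polynomial q(t) = Z_{r+2}(t)/(t² − t_{r+2}²) has degree r and is even or odd. So q(y₁)² ∈ H_{2r}. Since q is orthogonal to Z_{r+2}, we have ∫q(y₁)²(y₁² − t_{r+2}²)dσ = 0. Take u proportional to q(y₁)².

For the second claim we use the Euler–Rayleigh method. The classical expansion

$$Z_N(\cos\theta)=\cos^N\theta\sum_k(-1)^k\binom N{2k}\frac{(1/2)_k}{(a)_k}\tan^{2k}\theta$$

shows that the numbers w_i = cot²θ_i, where cos θ_i runs over the positive zeros of Z_N, have elementary symmetric functions

$$e_1=\frac{N(N-1)}{4a},\qquad e_2=\frac{[N]_4}{32a(a+1)}\le\frac{a\,e_1^2}{2(a+1)}.$$

Hence max w_i ≥ Σw_i²/Σw_i = (e₁² − 2e₂)/e₁ ≥ e₁/(a+1). It remains to note that s_N ≤ 1/max w_i and 4a(a+1) = n² − 1. ⋄

**Theorem 1** *For all n ≥ 2 and r ≥ d ≥ 1,*

$$\Big(1-\frac{2(n+1)}{r}-\frac{2(n^2-1)d^2}{r^2}\Big)B_r\ \le\ E_r\ \le\ B_r. \tag{8}$$

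*In particular, E_r/B_r → 1 whenever r/(nd) → ∞, whether or not n and d stay bounded.*

**Proof** The upper bound follows from (3) and Proposition 1.

The function g = A_r^{-1}C is invariant under the orthogonal maps fixing e, so g(y) = g_e(s(y)). By Proposition 1, |g_e| ≤ M_r on [0,1] and g_e(0) = M_r. Markov's inequality gives |g_e′| ≤ 2d²M_r on [0,1]. Therefore g ≥ M_r(1 − 2d²s). Integrating against the form u of Lemma 3, we obtain

$$1+2E_r\ \ge\ \zeta_r(C)\ \ge\ M_r\,(1-2d^2s_{r+2}). \tag{9}$$

Thus E_r ≥ B_r − (1+2B_r)d²s_{r+2}. Now use s_{r+2} ≤ (n²−1)/r² and the inequality d² ≤ 2rB_r/(n−1), which follows from (7). ⋄

**Corollary 1** *If 2r > (n−1)d², then*

$$E_r\le B_r\le\frac{(n-1)d^2}{2r-(n-1)d^2}.$$

**Proof** Put z = (n−1)d²/(2r) < 1. We must show that M_r ≤ (1+z)/(1−z).

If n ≥ 3, then r ≥ d². In that case the terms m_k of the sum (6) satisfy

$$\frac{m_{k+1}}{m_k}=\frac{1}{k+1}\cdot\frac{a+k}{k+1/2}\cdot\frac{d^2-k^2}{r-k}\le\frac{(n-1)d^2}{(k+1)\,r}. \tag{10}$$

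So M_r ≤ e^{2z} ≤ (1+z)/(1−z).

If n = 2, then C is harmonic, and (2) gives M_r = ∏_{i=1}^d (1+z_i)/(1−z_i) with z_i = (2i−1)/(2r+1). Here Σz_i ≤ z. The claim follows because ln((1+t)/(1−t)) is increasing and superadditive on [0,1). ⋄

We now return to Reznick's formulation. For 0 < ε < 1, let r*(ε) be the least integer r₀ ≥ d with the following property: for all r ≥ r₀, every p ∈ H_{2d} with p_min ≥ εp_max > 0 satisfies ‖x‖^{2(r−d)}p ∈ Q_{2r}. Reznick's theorem is equivalent to the property holding for all r ≥ d with

$$r\ \ge\ \frac{nd(2d-1)}{(2\ln 2)\,\varepsilon}-\frac n2 .$$

Put ρ = ε/(1−ε). Normalizing p to have range [ε,1], we see that the property holds at a given r if and only if E_r ≤ ρ.

**Corollary 2** *Let r₁ be the least r ≥ d with B_r ≤ ρ. Then*

$$r_1-\frac{32(n+1)}{1-\varepsilon}\ \le\ r^*(\varepsilon)\ \le\ r_1\ \le\ \max\Big\{d,\Big\lceil\frac{(n-1)d^2}{2\varepsilon}\Big\rceil\Big\}. \tag{11}$$

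*For fixed n and d, εr\*(ε) → (n−1)d²/2 as ε → 0. For fixed ε, as n and d both tend to infinity,*

$$r^*(\varepsilon)\sim\frac{nd^2}{2\,\operatorname{artanh}^2\sqrt\varepsilon}. \tag{12}$$

**Proof** The upper bounds in (11) follow from Theorem 1, Corollary 1 and the monotonicity of B_r.

For the lower bound, put k = ⌈4(n+1)(1+4ρ)⌉. Since 1 + 4ρ = 4/(1−ε) − 3, we have 2k ≤ 32(n+1)/(1−ε). Let r = r₁ − 1 − k. If r < d or r < r₁/2, then r₁ − d ≤ 2k and we are done. Otherwise (7) gives (n−1)d²/r ≤ 4B_{r₁} ≤ 4ρ. By (8) and the monotonicity of rB_r,

$$E_r\ge\Big(1-\frac{k}{2r}\Big)B_r\ge\Big(1-\frac{k}{r_1-1}\Big)B_r=\frac{rB_r}{r_1-1}\ge B_{r_1-1}>\rho .$$

So r*(ε) ≥ r₁ − k, which proves (11).

The limit as ε → 0 follows from (11), because rB_r → (n−1)d²/2. Finally, suppose that n, d → ∞ and nd²/r → λ ∈ (0,∞). Then m_k → (2λ)^k/(2k)! for each k, and (10) justifies passing to the limit in the sum. So M_r → cosh √(2λ). This equals 1 + 2ρ exactly when λ = 2 artanh²√ε. Monotonicity in r and (11) now give (12). ⋄

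## 3 Hilbert's Identities and the Extremal Forms

In this section n ≥ 3 and d ≥ 1 are fixed, and all constants may depend on them. Let j be the first positive zero of the Bessel function J_{(n−3)/2}. By [12, Theorem 8.1.2], N arccos t_N → j, so

$$N^2s_N\to j^2 . \tag{13}$$

**Theorem 2** *Let n ≥ 3 and d ≥ 1 be fixed. For all sufficiently large r, the supremum E_r is attained exactly by the forms b₀‖x‖^{2d} − b₁C(Ox), where b₀ ∈ R, b₁ > 0 and O is orthogonal. Moreover,*

$$E_r=\frac{(n-1)d^2}{2r}+\frac{d^2}{r^2}\Big(\frac{(n^2-1)(d^2-1)}{12}-j^2\Big)+o(r^{-2}). \tag{14}$$

*Consequently, as ε → 0,*

$$r^*(\varepsilon)=\Big\lceil\frac{(n-1)d^2(1-\varepsilon)}{2\varepsilon}+\frac{(n+1)(d^2-1)}{6}-\frac{2j^2}{n-1}+o(1)\Big\rceil. \tag{15}$$

The proof uses two auxiliary statements. The first is a standard consequence of Gauss quadrature.

**Proposition 2** *There is a probability measure ν_N on {y ∈ S^{n−1} : s(y) ≥ s_N} that agrees with σ on all polynomials of degree at most 2N − 1.*

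**Proof** Choose t among the zeros of Z_N with the Gauss weights, and choose ω uniformly on S^{n−2}. Let ν_N be the law of (t, √(1−t²) ω). Averaging a polynomial over ω gives a polynomial in t of no larger degree. The Gauss rule is exact up to degree 2N − 1. ⋄

For N > r this gives a Hilbert identity ‖x‖^{2r} = c_r∫⟨x,y⟩^{2r}dν_N(y) with no nodes in two caps around ±e. The term −j² in (14) comes from placing these caps where A_r^{-1}p is extreme.

The second statement is a stability version of Proposition 1. Put z_i = sin²(iπ/2d) for 0 ≤ i ≤ d, so that C_e(z_i) = (−1)^i. For ‖p‖_∞ ≤ 1 define

$$\delta(p)=\sum_{i=0}^d\big(1-(-1)^ip_e(z_i)\big).$$

Each term is nonnegative. We write ∇ and Δ for the gradient and the Laplacian on the sphere.

**Lemma 4** *There is c > 0 such that, for all r ≥ d and all p ∈ H_{2d} with ‖p‖_∞ ≤ 1,*

$$M_r-A_r^{-1}p(e)\ge\frac{c\,\delta(p)}{r},\qquad \delta(p)+\|\nabla p(e)\|\ge c\,\|p-C\|_\infty .$$

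**Proof** Let ℓ_0,…,ℓ_d be the Lagrange basis for the nodes z_i. Then

$$(-1)^i\ell_i(-s)=\prod_{k\ne i}\frac{s+z_k}{|z_k-z_i|}$$

has nonnegative coefficients, and its coefficient of s is positive. By (5),

$$M_r-A_r^{-1}p(e)=\sum_i\big(1-(-1)^ip_e(z_i)\big)\int(-1)^i\ell_i(-s)\,d\tau_r(s).$$

Since ∫s dτ_r = a/r, the first inequality follows.

For h ∈ H_{2d}, let 𝒩(h) be ‖∇h(e)‖ plus the sum of the means of |h| over the parallels y₁ = cos(iπ/2d), 0 ≤ i ≤ d. Suppose that 𝒩(h) = 0. On every great circle through e, h is a trigonometric polynomial of degree at most 2d. Because h(−y) = h(y), it has 4d distinct zeros there, one of them double. So h = 0, and 𝒩 is a norm.

For h = p − C we have (−1)^i h ≤ 0 on the i-th parallel, and ∇C(e) = 0. Hence 𝒩(h) = δ(p) + ‖∇p(e)‖. The second inequality follows from the equivalence of norms on H_{2d}. ⋄

**Proof of Theorem 2** By (2), as operators on H_{2d},

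$$A_r^{-1}=I-\frac{\Delta}{4r}+O(r^{-2}). \tag{16}$$

Also, Taylor's formula at ±e shows that every f ∈ H_{2d} with ∇f(e) = 0 satisfies

$$|f(y)-f(e)|=O\big(\|f\|_\infty\,s(y)\big). \tag{17}$$

Let p be any maximizer in (3), and let u ∈ U_r attain ζ_r(p). Put g = A_r^{-1}p. After a rotation, g takes its maximum at e. Put h = p − C. We shall show that h = 0 for large r. All estimates below are uniform in these choices.

*Step 1: p is close to C.* Proposition 1 and (9) give

$$M_r\ \ge\ g(e)\ \ge\ \int ug\,d\sigma=1+2E_r\ \ge\ M_r-\frac{2d^2j^2}{r^2}-o(r^{-2}). \tag{18}$$

Both g and A_r^{-1}C take their maxima at e, so ∇A_r^{-1}h(e) = 0. By (16), ‖∇p(e)‖ = ‖∇h(e)‖ = O(‖h‖_∞/r). Lemma 4 then gives a constant c′ > 0 such that, for large r,

$$-A_r^{-1}h(e)=M_r-g(e)\ \ge\ \frac{c'\|h\|_\infty}{r}. \tag{19}$$

Together with (18), this yields ‖h‖_∞ = O(1/r).

*Step 2: g is nearly maximal only near ±e.* We claim that for large r,

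$$g(e)-g(y)\ \ge\ \begin{cases}(2d^2-O(1/r))\,s(y), & s(y)\le 1/r,\\[2pt] d^2/(2r), & s(y)>1/r.\end{cases} \tag{20}$$

The form g − C has norm O(1/r) and zero gradient at e. By (17),

$$g(e)-g(y)=1-C(y)+O(s/r)=2d^2s+O(s^2+s/r),\qquad s=s(y).$$

This proves (20) for s(y) ≤ s̄, where s̄ > 0 is a sufficiently small constant.

Now consider the compact set where s(y) ≥ s̄. With y₁ = cos θ we have C = cos 2dθ and ΔC = C″ + (n−2) cot θ · C′. So −ΔC/4 = d² at every point of this set where C = 1. On a fixed neighborhood of these points, −ΔC/4 ≤ 5d²/4. There, (16), the bound p ≤ 1 and Step 1 give

$$g\le1+\frac{5d^2}{4r}+O(r^{-2}).$$

On the rest of the set, C is bounded away from 1, so g ≤ 1 for large r. On the other hand, g(e) = 1 + (n−1)d²/r + O(r^{-2}) by (7) and (18). Since n ≥ 3, (20) follows.

*Step 3: the second term.* Take N = r + d + 1 and dμ = u dν_N. By Proposition 2, μ is a probability measure supported on {s ≥ s_N}, and

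$$\int f\,d\mu=\int uf\,d\sigma\qquad\text{for all } f\in H_{2d}.$$

Let w = μ{s > 1/r}. By (20) and (13), for large r,

$$\int(g(e)-g)\,d\mu\ \ge\ (1-w)\big(2d^2-O(1/r)\big)s_N+\frac{wd^2}{2r}\ \ge\ \frac{2d^2j^2}{r^2}+\frac{wd^2}{4r}-o(r^{-2}).$$

By (18), however,

$$\int(g(e)-g)\,d\mu\ \le\ M_r-(1+2E_r)\ \le\ \frac{2d^2j^2}{r^2}+o(r^{-2}). \tag{21}$$

Hence w = o(1/r) and E_r = B_r − d²j²/r² + o(r^{-2}). With (7), this proves (14).

*Step 4: p equals C.* By (20) and (21), the integral of s with respect to μ over {s ≤ 1/r} is O(r^{-2}). So ∫s dμ ≤ O(r^{-2}) + w = o(1/r). Using the maximality of p, and then (17) and (19), we get

$$0\le\zeta_r(p)-\zeta_r(C)\le\int A_r^{-1}h\,d\mu\le A_r^{-1}h(e)+O(\|h\|_\infty)\int s\,d\mu\le-\frac{c'-o(1)}{r}\,\|h\|_\infty .$$

Thus h = 0 for large r, and the maximizers in (3) are exactly the rotations of C. By Lemma 1, changing sign, scaling and shifting gives the stated description of the extremal forms.

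Finally, (14) can be written as

$$\frac{(n-1)d^2}{2E_r}=r-\frac{(n+1)(d^2-1)}{6}+\frac{2j^2}{n-1}+o(1).$$

Solving E_r ≤ ε/(1−ε) for r gives (15). ⋄

**Remark 1** *Theorem 1 is explicit for all values of the parameters. In Theorem 2 we have not estimated how large r must be in terms of n and d.*

## 4 Pólya's Relaxation on the Simplex

Now let p ∈ H_d, and let p_min and p_max refer to the simplex {x ≥ 0 : x₁ + ⋯ + x_n = 1}. Denote by π_l(p) the largest λ for which

$$(x_1+\dots+x_n)^l\,p-\lambda\,(x_1+\dots+x_n)^r$$

has nonnegative coefficients. This is the bound δ_l(p)/ω_l(d) of [1, Theorem 2]. Put

$$P_r=\sup_p\frac{p_{\min}-\pi_l(p)}{p_{\max}-p_{\min}},$$

where p is not constant on the simplex.

The estimate in [1] is stated in terms of the coefficients of p, and Remark 4 there contrasts this with the use of p_max for quadratic forms. De Klerk, Laurent and Parrilo [13] obtained a bound in terms of p_max − p_min. Their bound is independent of n but contains the factor $\binom{2d-1}{d}d^d$. We find the asymptotic constant when the degree is large compared with the dimension.

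**Theorem 3** *For all n ≥ 2 and r ≥ d ≥ 1, we have P_r ≤ E_r ≤ B_r. For fixed n and d,*

$$\limsup_{r\to\infty}\,rP_r\le\frac{(n-1)d^2}{4}. \tag{22}$$

*If, in addition, d > 2n^{3/2}, then*

$$\liminf_{r\to\infty}\,rP_r\ge\frac{(n-1)(d-2n^{3/2})^2}{4}. \tag{23}$$

As in [1], we pass to the sphere by q(y) = p(y₁²,…,y_n²). The forms p and q have the same range. Define

$$Wp=\sum_i x_i\,\partial_i^2p-d(d-1)\,p .$$

**Lemma 5** *Let x be a minimizer of p with all x_i > 0, and let y_i = √x_i. Then Δq(y) = 4Wp(x).*

**Proof** The chain rule and homogeneity give

$$\Delta q=4\sum_i x_i\partial_i^2p+2\sum_i\partial_ip-2d(2d+n-2)\,p .$$

At x all the derivatives ∂_ip are equal, and by Euler's identity their common value is d·p(x). Substituting this proves the lemma. ⋄

**Proof of Theorem 3** In a sum of even powers of linear forms, every monomial whose exponents are all even has a nonnegative coefficient. So η_l(q) ≤ π_l(p), and P_r ≤ E_r.

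We use the coefficient formula of Powers and Reznick [14], stated as Proposition 3 in [1]. Let p_t be obtained from p by replacing each x_i^k with x_i(x_i − t)⋯(x_i − (k−1)t). Then π_l(p) is the minimum of (r^d/[r]_d) p_{1/r}(x) over the grid G_r of points x of the simplex with rx integral. Expanding in 1/r gives

$$\pi_l(p)=\min_{x\in G_r}\Big(p(x)-\frac{Wp(x)}{2r}\Big)+O(r^{-2}), \tag{24}$$

uniformly for |p| ≤ 1 on the simplex.

To prove (22), take for each r a form p^{(r)} with range [−1,1] that attains P_r, and a minimizer x^{(r)} in (24). Then

$$4rP_r\le Wp^{(r)}(x^{(r)})+O(1/r).$$

Since π_l(p^{(r)}) ≤ −1, we also have p^{(r)}(x^{(r)}) → −1. By compactness it suffices to show that Wp(x) ≤ (n−1)d² whenever |p| ≤ 1 on the simplex and x is a minimizer of p.

Restrict p to the face that contains x in its relative interior. This does not change Wp(x). By Lemma 5, 4Wp(x) is then a sum of at most n − 1 second derivatives of q along great circles. By Bernstein's inequality, each of these is at most (2d)². This proves (22).

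To prove (23), we glue together reflected copies of a Chebyshev form. Let m be the least odd integer with m ≥ (π/2)√n, and put

$$v(t)=\sin\big(m\arcsin(\kappa t)\big),\qquad \kappa=\sqrt n\,\sin\frac{\pi}{2m}\le1 .$$

Then v is an odd polynomial of degree m with |v| ≤ 1 on [−1,1] and v(1/√n) = 1. For b ∈ {−1,1}ⁿ put

$$\chi_b(y)=\prod_{i=1}^n\frac{1+v(b_iy_i)}{2}.$$

These polynomials are nonnegative on the sphere and sum to 1. Let k = d − ⌈nm/2⌉. Since m < (π/2)√n + 2 and n ≥ 2, we have k ≥ d − 2n^{3/2} > 0. Define

$$q(y)=-\sum_b\chi_b(y)\,T_{2k}\big(\langle b,y\rangle/\sqrt n\big).$$

This polynomial is even in each variable, has degree at most 2d, and satisfies |q| ≤ 1 on the sphere. After homogenization it corresponds to some p ∈ H_d.

Let **1** = (1,…,1) and y⁰ = **1**/√n. We have χ_**1**(y⁰) = 1 and q(y⁰) = −1. On the sphere,

$$q(y)+1\ \ge\ \chi_{\mathbf 1}(y)\,\big(1-T_{2k}(\langle y^0,y\rangle)\big),$$

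with equality at y⁰. The last factor vanishes to second order at y⁰, and its Laplacian there is 4(n−1)k². Hence Δq(y⁰) ≥ 4(n−1)k². By Lemma 5, Wp(x⁰) ≥ (n−1)k² at the barycenter x⁰.

Some point of G_r lies within O(1/r) of x⁰. Since x⁰ is an interior minimizer, p = −1 + O(r^{-2}) at that point. By (24),

$$p_{\min}-\pi_l(p)\ \ge\ \frac{(n-1)k^2}{2r}-O(r^{-2}).$$

Since p_max − p_min ≤ 2, (23) follows. ⋄

**Remark 2** *By Theorem 1, rE_r → (n−1)d²/2. So when d/n^{3/2} → ∞, the leading constant for Pólya's relaxation on the simplex is asymptotically half of the constant for sums of even powers on the sphere. We make no claim that (22) is sharp outside this range.*
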